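\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\omY}{\overline{\mathcal{Y}}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\oC}{\overline{C}}
\newcommand{\tosq}{\rightsquigarrow}
\allowdisplaybreaks

\title{Synchronization Error Channels Without Length Assumptions: Capacity Theorems and the Markov Chains That Guarantee Information Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
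\maketitle

\begin{abstract}
Insertions and deletions in DNA storage have memory and depend on the stored data. The usual proofs of capacity theorems for such channels need block boundaries that are cheap to locate and a state that forgets its past. For finite input alphabets, finite state sets and countable outputs, we remove the first requirement and find the exact replacement for the second. We show that a channel is information stable, with a strong converse, whenever its output can be produced from the outputs of independent transmissions of the two parts of any split of the input. Hence Dobrushin's coding theorem holds with no assumption on output lengths, and with any associative rule in place of concatenation. We then let the errors be governed by a Markov chain whose transitions depend on the input. The normalized maximum mutual information always converges. All channels driven by a given chain are information stable from all initial distributions if and only if every nonempty set of states preserved by some input word can be entered, from an unknown state, with probability arbitrarily close to one. Finally, Markov inputs approach the capacity of a memoryless synchronization error channel when the output length has a finite logarithmic moment. Under any weaker moment condition, there are insertion channels of capacity arbitrarily close to one bit on which every stationary Markov input and every input with i.i.d.\ blocks has rate zero.
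\end{abstract}

\section{Introduction}
\label{s:intr}

A receiver that loses track of timing sees some symbols twice, misses others, and cannot tell where this happened. Such errors occur in magnetic recording and in DNA synthesis and sequencing. They are modeled by insertion/deletion/substitution (IDS) channels, in which each input symbol produces a random word and only the concatenation of these words is observed. Since the output is not aligned with the input, Shannon's theorem does not apply, and it has to be proved that the limit of mutual information is an achievable rate.

Dobrushin \cite{dob} proved this for memoryless IDS channels with finite expected output length. He also showed that Markov inputs approach the capacity. Ahlswede and Wolfowitz \cite{aw} obtained a strong converse. Later capacity theorems cover IDS channels with intersymbol interference \cite{mao} and deletions followed by a finite-state channel \cite{lt}; see \cite{cr21} for a survey. Without synchronization errors, the classical theory covers indecomposable finite-state channels, whose initial state is forgotten under every input sequence \cite{bbt,gal}.

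The work closest to ours is that of Morozov and Duman \cite{md}. In their Markov-IDS model, the errors are governed by an irreducible aperiodic Markov chain that does not depend on the input. They prove that the limit of mutual information exists when the output lengths have finite mean, and that it is achievable when the lengths are bounded. They leave open whether boundedness is needed. They also propose the model in which the input drives the chain, and point out its difficulty: the filler symbols that separate blocks might leave the chain in a distribution from which the capacity cannot be reached. In a related direction, Con and Ribeiro \cite{con} derive a capacity theorem from four properties of a reference channel: linear output entropy, concatenation, partition, and small preimages. They ask whether this list can be simplified.

The common method of \cite{dob,md,con} is to send independent blocks and to show that their boundaries can be revealed to the receiver at negligible cost. We use block boundaries only in the converse, where they may be revealed for free. This bounds the upper tail of the information density. Subadditivity shows that the mean of the information density reaches the same bound, so the density must concentrate. Together with a compactness argument for the state, this gives the following results, all for finite input alphabets, finite state sets and countable outputs.

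\begin{itemize}
\item For a channel that has the concatenation property of \cite{con}, the other three properties are not needed for the coding theorem. The strong converse holds as well, and a stationary ergodic input attains the capacity. The coding theorems of \cite{dob} and \cite{md} hold with no assumption on output lengths and for every associative way of combining outputs (Theorem~\ref{t:merge}).
\item For input-driven Markov-IDS channels, the limit of mutual information always exists (Theorem~\ref{t:icap}). We characterize the chains for which all channels are information stable from all initial distributions (Theorem~\ref{t:steer}). The difficulty raised in \cite{md} is real: filler symbols can do permanent damage even when every transition matrix is irreducible and aperiodic.
\item Dobrushin's statement about Markov inputs holds under a logarithmic moment and fails under every weaker one (Theorem~\ref{t:markov}). In the counterexamples, inputs with i.i.d.\ blocks have rate zero. Thus the earlier method cannot prove our coding theorems.
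\end{itemize}

Several tools come from earlier work. The converse is the block argument of \cite{aw}, in the R\'enyi form of \cite{pv}. Deducing convergence in mean from an upper bound and convergence of expectations is familiar from subadditive ergodic theory \cite{king}, and our averaging over shifts is that of the subadditive variational principle \cite{cfh}. Invariant measures on state distributions, and the supports of those distributions, are used for partially observed decision processes in \cite{vz,csz}. Theorem~\ref{t:icap} is an analogue of the existence of the long-run value for such processes \cite{rsv}. Channels in which an automaton decides whether a data bit passes appear in \cite{epg}.

Section~\ref{s:prelim} fixes the notation. Section~\ref{s:merge} states propositions that hold for any method of merging outputs. Section~\ref{s:main} defines the channel model and states the theorems, which are proved in Section~\ref{s:proofs}. Section~\ref{s:ex} applies the characterization to examples, and Section~\ref{s:conc} concludes. The Appendix proves the propositions of Section~\ref{s:merge}.

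\section{Preliminaries}
\label{s:prelim}

\subsection{Notation}

We mostly follow the terminology of \cite{md}. Logarithms are binary. The input alphabet $\mX$ is finite, $\xi=\log|\mX|$, and all output sets are countable. The set of finite words over $\mY$, including the empty word, is $\omY$, and $\bfN(y)$ is the length of a word $y$. The set of distributions on a finite set $\mS$ is $\bD_\mS$. We write distributions as row vectors and identify $\sigma\in\mS$ with the point mass at $\sigma$.

For a channel $W:\mX\tosq\mY$ and an input distribution $p$, the output distribution is $[pW]$ and the information density is
\[
\bi(W,p,x,y)=\log\frac{W(y|x)}{[pW](y)}.
\]
Its expectation is $\bfI(W,p)$, and $\bfI(W)=\max_p\bfI(W,p)$. A maximizing $p$ satisfies \cite[Ch.~5]{pw}
\begin{equation}
D\big(W(\cdot|x)\,\big\|\,[pW]\big)\le\bfI(W)\quad\text{for all }x.
\label{eq:kkt}
\end{equation}

We also use the following bound on side information. Let $X$ take values in $\mX^n$ and let $Z$ take at most $m$ values. If some function of $(Y,Z)$ equals $Y'$ with probability at least $1-\alpha$, then
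\begin{equation}
I(X;Y')\le I(X;Y)+\log m+1+\alpha n\xi.
\label{eq:side}
\end{equation}
To see this, expand $I(X;Y,Z,E,Y')$ by the chain rule, where $E$ indicates whether the function fails.

\subsection{Channel Sequences and Their Capacities}

A \emph{channel sequence} $V$ consists of channels $V_n:\mX^n\tosq\mY_n$. Its \emph{i-capacity} is $\bfI(V)=\lim\bfI(V_n)/n$, when the limit exists. The \emph{information rate} of an input process $\mu$ is $\liminf\bfI(V_n,\mu)/n$, where $V_n$ is fed the first $n$ symbols of the process.

The \emph{c-capacity} $\bfC(V)$ is the supremum of the rates $R$ for which codes of size $\lceil2^{nR}\rceil$ have maximal error probability tending to zero. Fano's inequality gives $\bfC(V)\le\liminf\bfI(V_n)/n$. The \emph{strong converse} holds if the average probability of correct decoding tends to zero for all codes of any fixed rate above $\bfC(V)$.

\subsection{Information Stability}

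We call $V$ \emph{information stable} if $\bfI(V)$ exists and, for some input distributions $p_n$, the variable $\bi(V_n,p_n,X,Y)/n$ tends to $\bfI(V)$ in probability. By Feinstein's lemma, this implies $\bfC(V)=\bfI(V)$ \cite{vh}.

\section{Mergeable Channel Sequences and Their Properties}
\label{s:merge}

Let $\mS$ be a set of $s$ states. For each $\sigma\in\mS$, let $U_n[\sigma]:\mX^n\tosq\mY_n\times\mS$ be a channel that starts in $\sigma$ and reports an output and a final state. We call $U$ \emph{mergeable} if, for all $m,n\ge1$, there is a channel $F_{m,n}:\mY_m\times\mY_n\tosq\mY_{m+n}$ such that
\begin{multline}
U_{m+n}[\sigma](y,\tau|x'x'')=\sum_{y',y'',\sigma'}U_m[\sigma](y',\sigma'|x')\\
\times U_n[\sigma'](y'',\tau|x'')\,F_{m,n}(y|y',y'').
\label{eq:merge}
\end{multline}
There is no limit on how much information $F_{m,n}$ may destroy.

For $\rho\in\bD_\mS$, the channel $V_n[\rho]$ draws the initial state from $\rho$, independently of the input, and reports only the output in $\mY_n$. When $s=1$, condition \eqref{eq:merge} says that $V_{m+n}$ is degraded with respect to $V_m\times V_n$. This is the concatenation property of \cite{con}.

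Each symbol $x$ has a state transition matrix $G_x$. By \eqref{eq:merge}, the matrix of a word $w=w_1\cdots w_n$ is $G_w=G_{w_1}\cdots G_{w_n}$. A nonempty set $\mB\subseteq\mS$ is a \emph{trap} if some nonempty word $w$ satisfies $G_w(\sigma,\mB)=1$ for all $\sigma\in\mB$. The set $\mS$ is always a trap.

Given a distribution $P$ on $\mS\times\mX^k$, draw $(S_0,X_1^k)$ from $P$ and $(Y,S_k)$ from $U_k[S_0](\cdot|X_1^k)$. Put
\begin{align*}
J_k(P)&=I(X_1^k;Y,S_k\,|\,S_0),\\
a_k&=\max_PJ_k(P)=\max_\sigma\bfI(U_k[\sigma])\le k\xi.
\end{align*}
If $P=\sum_j\lambda_jP_j$ is a finite mixture, then adjoining the label $j$ to the input and using the chain rule gives
\begin{equation}
0\le J_k(P)-\sum_j\lambda_jJ_k(P_j)\le H(\lambda).
\label{eq:mix}
\end{equation}
So $J_k$ is concave. It is also continuous, because two distributions at total variation distance $\delta$ have a common component of weight $1-\delta$.

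Consider the compact space $\Omega=\bD_\mS\times\mX^\infty$ and the continuous map
\[
T(b,x_1x_2\cdots)=(bG_{x_1},x_2x_3\cdots).
\]
A probability measure $\mu$ on $\Omega$ defines a distribution $P$ as follows: draw $(b,X)$ from $\mu$ and then $S_0$ from $b$. We write $J_k(\mu)$ for $J_k(P)$. This is a concave and weakly continuous function of $\mu$, and
\begin{equation}
J_{m+n}(\mu)\le J_m(\mu)+J_n(T^m\mu).
\label{eq:sub}
\end{equation}
Indeed, give the receiver the unmerged outputs $Y',Y''$ and the state $S_m$. The chain rule yields $J_m(\mu)$ plus the term
\begin{multline*}
I(X_1^{m+n};Y'',S_{m+n}|S_0,Y',S_m)\\
\le I(X_{m+1}^{m+n};Y'',S_{m+n}|S_m)=J_n(T^m\mu).
\end{multline*}

By \eqref{eq:sub}, the sequence $a_k$ is subadditive. As in \cite{gal}, we define the \emph{upper capacity}
\begin{equation}
\oC=\lim_{k\to\infty}a_k/k=\inf_k a_k/k.
\label{eq:upper}
\end{equation}
Revealing the states shows that $\bfI(V_n[\rho])\le a_n$. Since one state carries at most $\log s$ bits, we also have
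\begin{align}
\bfI(V_n[\sigma],p)&\ge\bfI(U_n[\sigma],p)-\log s,\label{eq:final}\\
\bfI(V_n[\rho],p)&\ge\sum_\sigma\rho_\sigma\bfI(V_n[\sigma],p)-\log s.\label{eq:initial}
\end{align}

The next four propositions hold for every mergeable $U$. They are proved in the Appendix.

\begin{proposition}[Upper tail]
\label{p:tail}
For every $\rho$ and $R>\oC$, there are $c>0$ and output distributions $Q_n$ such that, for all large $n$ and all $x\in\mX^n$,
\[
\Pr_{V_n[\rho](y|x)}\Big[\log\frac{V_n[\rho](y|x)}{Q_n(y)}>nR\Big]\le2^{-cn}.
\]
\end{proposition}

\begin{proposition}[The mean forces stability]
\label{p:mean}
Suppose that $\liminf\bfI(V_n[\rho])/n\ge\oC$. Then $V[\rho]$ is information stable, satisfies the strong converse, and has $\bfC(V[\rho])=\bfI(V[\rho])=\oC$.
\end{proposition}

\begin{proposition}[One measure for all lengths]
\label{p:inv}
For every $\rho$, there is a $T$-invariant probability measure $\mu$ on $\Omega$ such that
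\[
J_k(\mu)\ge k\limsup_{n\to\infty}\bfI(V_n[\rho])/n\quad\text{for all }k,
\]
and under which $b$ lies almost surely in the closure of the set of distributions $\rho G_w$.
\end{proposition}

\begin{proposition}[An optimal trap]
\label{p:trap}
There are a trap $\mB$ and an input process $\nu$ such that $\bfI(V_n[\sigma],\nu)/n\to\oC$ for every $\sigma\in\mB$.
\end{proposition}

\section{Input-Driven Markov-IDS Channels and the Main Theorems}
\label{s:main}

\subsection{The Channel Model}

An \emph{input-driven Markov-IDS channel} is given by probabilities $W(y,\tau|x,\sigma)$. In state $\sigma$ and on input $x$, it emits a word $y\in\omY$ and moves to state $\tau$. The channel $U_n[\sigma]$ reports the concatenation of $n$ emitted words and the final state. Nothing is assumed about the lengths of the words. The model of \cite{md} is the case in which all $G_x$ are equal and $y,\tau$ are conditionally independent. Dependence on a bounded number of past inputs is included by storing them in the state.

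This sequence is mergeable, with $F_{m,n}$ equal to concatenation. It stays mergeable if $\omY$ is replaced by any countable semigroup and the channel reports the product of the emitted elements. Tuples of words give channels with several traces. The free group gives channels in which adjacent opposite symbols annihilate, so that later inputs can erase earlier outputs.

For concatenation, the next proposition takes the place of a length assumption.

\begin{proposition}[Fixed prefixes and suffixes]
\label{p:prefix}
Fix an input-driven Markov-IDS channel, a distribution $\rho$, a word $w$ and an integer $\ell\ge\bfN(w)$. Then
\[
\bfI(V_{n+\ell}[\rho])\ge\max_p\sum_\sigma(\rho G_w)_\sigma\,\bfI(V_n[\sigma],p)-o(n).
\]
\end{proposition}
\begin{proof}
Send $w$, then $X\sim p$, then a fixed word of length $\ell-\bfN(w)$. Let $S$ be the state after $w$ and let $Y^\circ$ be the output produced by $X$. The sum in the statement equals $I(X;Y^\circ,S)$.

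Given $\alpha>0$, choose $A$ so that, with probability at least $1-\alpha$, each of the two fixed words produces at most $A$ symbols. As $\mS$ is finite, $A$ need not depend on $n$ or $p$. Let $Z$ consist of $S$ and these two lengths, truncated at $A$. With probability at least $1-\alpha$, the channel output and $Z$ give $(Y^\circ,S)$. By \eqref{eq:side}, the loss is at most $\alpha n\xi+O(1)$, and $\alpha$ is arbitrary.
\end{proof}

\subsection{Steerable Chains}

A \emph{chain} is a finite set $\mG$ of $s\times s$ stochastic matrices. A \emph{channel over $\mG$} is an input-driven Markov-IDS channel, with any finite input alphabet, such that $\{G_x:x\in\mX\}=\mG$. Traps depend only on $\mG$.

A state is \emph{accessible} from $\rho$ if it has positive probability under some $\rho G_w$, where $w$ may be empty. We call $\mG$ \emph{steerable from $\rho$} if
\begin{equation}
\sup_w\,(\rho G_w)(\mB)=1
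\label{eq:steer}
\end{equation}
for every trap $\mB$ that consists of accessible states. We call $\mG$ \emph{steerable} if it is steerable from the uniform distribution $u$.

\subsection{Main Theorems}

\begin{theorem}[Capacity theorem for any merging rule]
\label{t:merge}
Let $U$ be mergeable, and suppose that $\mS$ is its only trap. Then, for every $\rho$, the sequence $V[\rho]$ is information stable, satisfies the strong converse, and has
\[
\bfC(V[\rho])=\bfI(V[\rho])=\oC.
\]
If $s=1$, some stationary ergodic input has information rate $\oC$.
\end{theorem}

The hypothesis on traps is automatic for $s=1$. It also holds when all $G_x$ equal one irreducible aperiodic matrix, since high powers of that matrix are positive. So Theorem~\ref{t:merge} contains the coding theorems of \cite{dob} and \cite{md}.

\begin{theorem}[Existence of i-capacity]
\label{t:icap}
For every input-driven Markov-IDS channel and every $\rho$, the i-capacity $\bfI(V[\rho])$ exists.
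\end{theorem}

\begin{theorem}[Chains that guarantee information stability]
\label{t:steer}
Let $\mG$ be a chain.
\begin{enumerate}
\item[(a)] Every channel over $\mG$ is information stable from every initial distribution if and only if $\mG$ is steerable. In that case, $\bfC(V[\rho])=\bfI(V[\rho])=\oC$ for all $\rho$, and the strong converse holds.
\item[(b)] Fix $\rho$. Every channel over $\mG$, started from $\rho$, is information stable and satisfies the strong converse if and only if $\mG$ is steerable from $\rho$. In that case, the capacity is \eqref{eq:upper} computed on the accessible states.
\end{enumerate}
Both conditions remain necessary if one allows only channels that emit at most one bit per input symbol.
\end{theorem}

For the last theorem, a \emph{subshift} is a nonempty closed set $\mK\subseteq\{0,1\}^\infty$ that the shift maps into itself. A \emph{$\mK$-word} is a word that occurs in some sequence of $\mK$. The entropy $h(\mK)$ is the exponential growth rate, in bits, of the number of $\mK$-words of length $n$.

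\begin{theorem}[Moment threshold for Markov inputs]
\label{t:markov}
Consider memoryless IDS channels, that is, $s=1$. Let $N$ be the length of the word emitted for one input symbol.
\begin{enumerate}
\item[(a)] If $\bfE\log(1+N)<\infty$ for every input symbol, then stationary Markov inputs and inputs with i.i.d.\ blocks both have information rates approaching $\bfC(V)$.
\item[(b)] Let $\varphi\ge0$ be nondecreasing with $\varphi(t)=o(\log t)$, and let $\mK$ be a subshift. There is a channel with binary input and four output symbols, which copies each bit and appends an independent random word, with the following properties: $\bfE\varphi(N)<\infty$; $\bfC(V)=h(\mK)$; and every stationary ergodic input not supported on $\mK$ has information rate zero.
\item[(c)] For every $\varepsilon>0$, the channel in (b) can be chosen so that $\bfC(V)>1-\varepsilon$, while every stationary Markov input of any order and every input with i.i.d.\ blocks of any fixed length has information rate zero.
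\end{enumerate}
\end{theorem}

\section{Proofs of the Main Theorems}
\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:merge}}

The trap in Proposition~\ref{p:trap} must be $\mS$. By \eqref{eq:initial}, $\liminf\bfI(V_n[\rho],\nu)/n\ge\oC$, so Proposition~\ref{p:mean} gives the first claim.

Now let $s=1$, so that $\Omega=\mX^\infty$ and $T$ is the shift. By \eqref{eq:sub}, the information rate of a stationary $\mu$ is
\begin{equation}
J(\mu)=\lim_k J_k(\mu)/k=\inf_kJ_k(\mu)/k\le\oC.
\label{eq:rate}
\end{equation}
Proposition~\ref{p:inv} gives a stationary $\mu$ with $J(\mu)=\oC$. The function $J$ is affine by \eqref{eq:mix}. It is upper semicontinuous, being an infimum of continuous functions. Its maximizers therefore form a nonempty compact face of the set of stationary measures. This face has an extreme point by the Krein--Milman theorem, and that point is ergodic. \hfill$\square$

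\subsection{Proof of Theorem~\ref{t:icap}}

Let $L=\limsup\bfI(V_n[\rho])/n$, take $\mu$ from Proposition~\ref{p:inv}, and fix $\eta>0$. By compactness, the closure of $\{\rho G_w\}$ has a finite Borel partition $\mE_1,\dots,\mE_m$ in which each $\mE_j$ lies within distance $\eta$, in every coordinate, of some point $\beta^j=\rho G_{w_j}$. Discard the parts of measure zero. Let $\nu_j$ be the distribution of the input given $b\in\mE_j$.

Given $b\in\mE_j$, the probability that $(S_0,X_1^k)=(\sigma,x)$ is at least $(\beta^j_\sigma-\eta)^+\nu_j(x)$. This conditional distribution is thus a mixture of the $s$ products $\sigma\otimes\nu_j$, with weights $(\beta^j_\sigma-\eta)^+$, and one more distribution of weight at most $s\eta$. By \eqref{eq:mix} and \eqref{eq:final},
\[
kL\le J_k(\mu)\le\max_j\sum_\sigma\beta^j_\sigma\bfI(V_k[\sigma],\nu_j)+s\eta k\xi+O(1).
\]
Apply Proposition~\ref{p:prefix} to each of the finitely many words $w_j$, with $\ell=\max_j\bfN(w_j)$. We get
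\[
\bfI(V_{k+\ell}[\rho])\ge k(L-s\eta\xi)-o(k).
\]
Letting $k\to\infty$ and then $\eta\to0$ shows that the lower limit also equals $L$. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:steer}}

\textbf{Step 1. Sufficiency.}
Take $\mB$ and $\nu$ from Proposition~\ref{p:trap}. For every word $w$, Proposition~\ref{p:prefix} gives
\begin{equation}
\liminf_{n\to\infty}\bfI(V_n[\rho])/n\ge(\rho G_w)(\mB)\,\oC.
\label{eq:reach}
\end{equation}
If $(uG_w)(\mB)\ge1-\eta$, then $(\rho G_w)(\mB)\ge1-s\eta$ for every $\rho$. So, for a steerable chain, the right side of \eqref{eq:reach} comes arbitrarily close to $\oC$, and Proposition~\ref{p:mean} proves sufficiency in (a).

For (b), note that no transition leaves the set of accessible states. Restrict the channel to this set before choosing $\mB$. Then \eqref{eq:steer}, \eqref{eq:reach} and Proposition~\ref{p:mean} apply in the same way.

\textbf{Step 2. A channel that tests a trap.}
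Suppose that a trap $\mB$ of states accessible from $\rho$ has
\[
v=\sup_w\,(\rho G_w)(\mB)<1.
\]
Choose $G^{(0)},\dots,G^{(\ell-1)}\in\mG$ whose product keeps $\mB$ inside $\mB$. For $0\le j<\ell$, let $\mB_j$ be the set of states that can be reached from $\mB$ by the first $j$ of these matrices. In particular, $\mB_0=\mB$.

Define a channel over $\mG$ with inputs
\[
(G,j,z)\in\mG\times\{0,\dots,\ell-1\}\times\{0,1\}.
\]
It emits the bit $z$ if the current state is in $\mB_j$ and deletes it otherwise. The state then moves according to $G$. From any state in $\mB$, the transmitter can cycle through the pairs $(G^{(j)},j)$, and then every data bit arrives.

Now start from $\rho$ and fix any input word. At any time, the state lies in $\mB_j$ with probability at most $v$, because the remaining matrices of the cycle take $\mB_j$ into $\mB$. The expected output length is therefore at most $nv$, and the output entropy is at most $nv+\log(n+1)$. Hence
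\begin{equation}
\bfC(V[\rho])\le v.
\label{eq:v}
\end{equation}

\textbf{Step 3. Necessity.}
For (b), choose $w$ with $(\rho G_w)(\mB)>0$. Send $w$, then send $n-\bfN(w)$ data bits along the cycle. The decoder reads the last $n-\bfN(w)$ output bits. The rate tends to $1>v$, and decoding succeeds with probability at least $(\rho G_w)(\mB)$. So the strong converse fails.

For (a), use Step 2 with $\rho=u$. Choose $\sigma\in\mB$ and $0<\delta<1-v$, and put $\rho'=(1-\delta)\sigma+\delta u$. A code with error probability $\varepsilon$ from $\rho'$ has error probability at most $\varepsilon/\delta$ from $u$. Together with \eqref{eq:v} and \eqref{eq:initial}, this gives
\[
\bfC(V[\rho'])\le v<1-\delta\le\bfI(V[\rho']).
\]
Thus $V[\rho']$ is not information stable. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:markov}}

\textbf{Step 1. A logarithmic moment suffices.}
This step is the usual approximation argument, as in \cite{dob,lt,con}. Let $N_1,\dots,N_k$ be the lengths emitted for $k$ symbols. Let $\kappa_k$ be the supremum of $H(\sum_jN_j)$ over input distributions. Comparison with the distribution $1/((t+1)(t+2))$ on $t\ge0$ bounds this entropy by $2\,\bfE\log(2+\sum_jN_j)$. For any threshold $t$,
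\[
\log\Big(2+\sum_jN_j\Big)\le\log(2+kt)+\sum_{j:N_j>t}\log(1+N_j).
\]
Letting $k\to\infty$ and then $t\to\infty$ gives $\kappa_k=o(k)$.

Let $\mu$ be the optimal stationary input from Theorem~\ref{t:merge}, with entropy rate $h$. Consider the stationary Markov input of order $k-1$ and the input with i.i.d.\ blocks of length $k$ that have the same $k$-marginal as $\mu$. Both have entropy rate at least $h$. Revealing the output length of each $k$-block shows that, for both,
\[
H(X_1^n|Y)\le\frac nk\big(H_\mu(X_1^k)-J_k(\mu)+\kappa_k\big)+O(1).
\]
Their information rates are therefore at least
\[
h-H_\mu(X_1^k)/k+J_k(\mu)/k-\kappa_k/k,
\]
which tends to $\bfC(V)$. This proves (a).

\textbf{Step 2. The insertion channel.}
If $\mK=\{0,1\}^\infty$, the noiseless channel proves (b), so assume otherwise. We first use the output symbols $0,1$ and markers $\#_1,\#_2,\dots$. After each bit, independently of the input and of other positions, the channel makes an insertion of level $i$ with probability $1/q_i$, and no insertion with the remaining probability. An insertion will be a very long list of decoys, among which a stretch of the true output can be lost.

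The levels are defined in turn. Let $\ell_0=0$ and $q_0=2$. Choose $\ell_i>\ell_{i-1}$ larger than the length of every insertion of lower level, and so that some binary word of length $\ell_i$ is not a $\mK$-word. Put $g_i=2i\ell_i2^{\ell_i}$, and choose an integer
\begin{equation}
q_i\ge\max\{2^iq_{i-1},\,ig_i\}.
\label{eq:q}
\end{equation}
The dictionary $\mD_i$ consists of the words over $\{0,1,\#_1,\dots,\#_{i-1}\}$ that have length at most $iq_i\ell_i$ and contain $\ell_i$ adjacent bits that do not form a $\mK$-word. An insertion of level $i$ is
\[
\#_i\,d_1\,\#_i\,d_2\cdots\#_i\,d_M\,\#_i,
\]
where the $d_j$ are independent and uniform on $\mD_i$, and $M$ is independent of them and uniform on $\{1,\dots,M_i\}$, with $M_i=q_i^4|\mD_i|$. By \eqref{eq:q}, $\sum_i1/q_i\le1/2$.

To get four output symbols, write $\#_i$ as $i$ twos followed by a three. This is a prefix code, so it loses no information, and we keep working with markers. Since $|\mD_i|\le(i+2)^{iq_i\ell_i}$, a bit and an insertion of level $i$ have encoded length at most $2^{c_iq_i}$, where $c_i$ does not depend on $q_i$. As $\varphi(t)=o(\log t)$, we can take $q_i$ so large that $\varphi(2^{c_iq_i})/q_i\le2^{-i}$. Then $\bfE\varphi(N)<\infty$.

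\textbf{Step 3. All $\mK$-words are decoded without error.}
Suppose that the input is a $\mK$-word, and let $i$ be the highest level of a marker in the output. Cut the output at the markers $\#_i$. Each piece is either a decoy from $\mD_i$ or a \emph{true piece}, by which we mean a stretch of the input with its insertions of lower levels.

Each of these lower insertions is shorter than $\ell_i$ and begins and ends with a marker. So any $\ell_i$ adjacent bits in a true piece are adjacent input bits, and they form a $\mK$-word. Hence no true piece belongs to $\mD_i$. Deleting the markers $\#_i$ and the pieces in $\mD_i$ removes exactly the insertions of level $i$. Repeating this recovers the input, and therefore $\bfC(V)\ge h(\mK)$.

\textbf{Step 4. A dictionary word is lost between two insertions.}
Fix $e\in\mD_i$. Consider the list
\[
(d_1,\dots,d_M,e,d'_1,\dots,d'_{M'})
\]
formed from two independent insertions of level $i$. Compare it with the list in which $e$ is replaced by a fresh uniform element of $\mD_i$.

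Condition on a value of $M+M'$, and write its probability as $c/M_i^2$, with $1\le c\le M_i$. The position of $e$ is then uniform over $c$ places. The likelihood ratio of the first list to the second is $|\mD_i|/c$ times the number of these places that hold $e$. Under the second distribution, it has mean $1$ and variance at most $|\mD_i|/c$. So the conditional total variation distance is at most $\frac12\sqrt{|\mD_i|/c}$. There are fewer than $2M_i$ values of $M+M'$. Averaging over them bounds the distance between the two lists by
\begin{equation}
\sqrt{|\mD_i|/M_i}=q_i^{-2}.
\label{eq:hide}
\end{equation}

\textbf{Step 5. All other ergodic inputs have rate zero.}
Let $\mu$ be stationary and ergodic with $\mu(\mK)<1$. Then $\mu(\mK)=0$. Since $\mK$ is closed, the probability $\delta_i$ that $X_1^{\ell_i}$ is a $\mK$-word tends to zero. Fix an integer $A\ge2$, take $i\ge A^2$, and send $n=A^2q_i$ bits. Let $\mE$ be the event that:
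\begin{itemize}
\item there is no insertion of level above $i$;
\item an insertion of level $i$ occurs among the first $Aq_i$ positions, and another among the last $Aq_i$ positions;
\item any two insertions of level $i$ are more than $g_i$ positions apart.
\end{itemize}
This event is independent of the input. By \eqref{eq:q}, its complement has probability at most $A^22^{-i}+2e^{-A}+A^2/i$.

On $\mE$, the insertions of level $i$ separate true pieces $e_0,\dots,e_r$, each of length at most $n\ell_i\le iq_i\ell_i$. We show that $e_1,\dots,e_{r-1}$ are likely to lie in $\mD_i$. Fix a position $t\le n-g_i$, and divide the next $g_i$ bits into $2i2^{\ell_i}$ windows of length $\ell_i$. By Markov's inequality, with probability at least $1-2\delta_i$, at least half of the windows are not $\mK$-words. Each window is free of insertions with probability at least $2^{-\ell_i}$, independently of the input and of the other windows. So, except with probability $2\delta_i+e^{-i}$, some window is free of insertions and is not a $\mK$-word. This is independent of the insertion at $t$, which has level $i$ with probability $1/q_i$. Summing over $t$, we find
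\[
\Pr\big[\mE\text{ and }e_j\notin\mD_i\text{ for some }0<j<r\big]\le A^2(2\delta_i+e^{-i}).
\]

Define $Y'$ on $\mE$ by replacing $e_1,\dots,e_{r-1}$ in the output $Y$ with independent uniform elements of $\mD_i$. Outside $\mE$, let $Y'$ be empty. The distribution of $Y'$ given the input depends only on the first and last $Aq_i$ bits. Hence $I(X_1^n;Y')\le2n/A$.

Condition on the input, on the levels of all insertions, and on the contents of those whose level is not $i$. Suppose that $\mE$ holds and that $e_1,\dots,e_{r-1}\in\mD_i$. Replace these pieces one at a time. Each replacement changes the distribution by at most \eqref{eq:hide}, because the rest of the output is independent of the two adjacent insertions. So $Y$ and $Y'$ can be coupled, keeping their joint distributions with the input, in such a way that
\[
\Pr[Y\ne Y']\le2e^{-A}+o(1)\quad\text{as }i\to\infty.
\]
Here we used $r/q_i^2\le A^2/q_i$. By \eqref{eq:side} and \eqref{eq:rate},
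\[
J(\mu)\le I(X_1^n;Y)/n\le2/A+2e^{-A}+o(1).
\]
Letting $i\to\infty$ and then $A\to\infty$ gives $J(\mu)=0$.

By Theorem~\ref{t:merge}, the capacity is the rate of some stationary ergodic input. That input either has rate zero or is supported on $\mK$, and in both cases its rate is at most $h(\mK)$. With Step 3, this proves (b).

\textbf{Step 6. A subshift without periodic points.}
Take an integer $m>1/\varepsilon$. Let $\mK$ consist of the sequences for which, for some $j\in\{1,\dots,m\}$, the subsequence $x_jx_{j+m}x_{j+2m}\cdots$ contains no nonempty word of the form $www$. Infinite binary sequences without such words exist by Thue's theorem \cite[Ch.~2]{loth}. So $\mK$ is a subshift with $h(\mK)\ge1-1/m$, and it contains no periodic sequence.

The support of an ergodic stationary Markov input contains a periodic sequence, so by (b) its rate is zero. Any stationary Markov input is a finite mixture of ergodic ones, and has rate zero by \eqref{eq:mix}. Finally, let $\mu$ have i.i.d.\ blocks of length $k$. The average $\bar\mu$ of its $k$ shifts is stationary and ergodic and has a periodic sequence in its support. By concavity, $J_n(\mu)\le kJ_n(\bar\mu)=o(n)$. This proves (c). \hfill$\square$

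\section{Examples of Input-Driven Chains}
\label{s:ex}

Suppose that the powers of $G_w$ converge to a matrix with equal rows for every nonempty word $w$. Then the chain is steerable: if $w$ preserves $\mB$, the common limiting row is supported on $\mB$. This covers indecomposable chains. In particular, it covers nanopore-type models whose state consists of the last few inputs and a hidden component with positive, input-dependent transition probabilities.

Forgetting under every input is not necessary. A two-state chain with the three operations ``set to 0'', ``set to 1'' and ``keep'' can remember its initial state forever, yet it is steerable.

A single matrix is steerable exactly when it has one recurrent class and that class is aperiodic. The first paragraph gives sufficiency. In the other cases, a recurrent class or a cyclic subclass is a trap whose probability, from the uniform distribution, never exceeds $1-1/s$. So the hypothesis on the chain in \cite{md} is the weakest one that works for all channels and all initial distributions, apart from allowing transient states.

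For several matrices, it is not enough that each be irreducible and aperiodic. Let $\mG=\{G,G^{\mathsf T}\}$, where
\[
G=\begin{pmatrix}0&1&0\\ \frac12&0&\frac12\\[2pt] \frac12&0&\frac12\end{pmatrix}.
\]
Both matrices are irreducible, aperiodic and doubly stochastic. The product $GG^{\mathsf T}$ fixes state $1$, so $\{1\}$ is a trap. From the uniform distribution, its probability is always $1/3$.

The channel built from this trap in the proof of Theorem~\ref{t:steer} has capacity $1$ from state $1$. Its c-capacity is at most $1/3$ from every distribution of full support, and a long enough run of any one filler symbol produces such a distribution. This is the loss that was anticipated as a possibility in \cite{md}. From $\rho=(\frac12,\frac14,\frac14)$, the channel has $\bfC\le\frac13<\frac12\le\bfI$.

Condition \eqref{eq:steer} involves arbitrarily long words. No algorithmic test can replace it.

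\begin{proposition}[Undecidability]
It is undecidable whether a chain with rational entries is steerable.
\end{proposition}
\begin{proof}
The value of a probabilistic automaton is the supremum of its acceptance probabilities over all words. For rational automata, it is undecidable whether the value is $1$ \cite{go}. Given an automaton, add two nonaccepting states $\top$ and $\bot$, fixed by the original letters. Add a reset letter that sends every state to the initial state. For each state $\tau$, add a letter $c_\tau$ that sends the accepting states to $\tau$ and all other states to $\bot$.

If the value is $1$, then a reset, a suitable word and $c_\tau$ reach any given $\tau$ with probability arbitrarily close to one. So the chain is steerable. Suppose that the value is $v<1$, and start from the uniform distribution. A word without a reset leaves probability at least $1/s$ at $\bot$. After the last reset in any other word, $\top$ has probability zero until the first letter $c_\tau$, which moves probability at least $1-v$ to $\bot$ for good. So the trap $\{\top\}$ violates \eqref{eq:steer}.
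\end{proof}

\section{Summary and Conclusions}
\label{s:conc}

For finite input alphabets, the coding theorem for memoryless synchronization errors depends only on the possibility of merging two outputs. It needs no bound on output lengths and no way of locating block boundaries. Optimality of Markov inputs is a separate property, for which the logarithmic moment is the exact moment condition. When a finite Markov chain driven by the input governs the errors, the i-capacity always exists, and steerability is necessary and sufficient for all channels over the chain to be information stable from all initial distributions.

Our characterization concerns all channels over a chain at once. A particular channel over a chain that is not steerable may still be information stable. We have also not characterized the chains that guarantee information stability from one given distribution when the strong converse is not required.

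\appendices
\section{Proofs of the Properties of Mergeable Channel Sequences}

\begin{proof}[Proof of Proposition~\ref{p:tail} (upper tail)]
Choose $R'$ with $\oC<R'<R$, and then $k$ with $a_k+1<kR'$. For each $\sigma$, let $Q[\sigma]$ be the average of two output distributions of $U_k[\sigma]$, one for an optimal input and one for the uniform input. Fix $x\in\mX^k$, and let $\Lambda$ be the likelihood ratio of $U_k[\sigma](\cdot|x)$ to $Q[\sigma]$. Under $U_k[\sigma](\cdot|x)$, we have $0<\Lambda\le2|\mX|^k$ and, by \eqref{eq:kkt}, $\bfE\log\Lambda\le a_k+1$.

By monotone convergence, $(\bfE\Lambda^\theta-1)/\theta\to\bfE\ln\Lambda$ as $\theta\downarrow0$. There are finitely many pairs $(\sigma,x)$, so one $\theta>0$ gives
\begin{equation}
\bfE\Lambda^\theta\le2^{\theta kR'}\quad\text{for all }\sigma,x.
\label{eq:renyi}
\end{equation}

Cut an input of length $n$ into blocks of length $k$ and a shorter remainder. Consider the channel that reports the initial state and the output and final state of every part. Define a reference distribution for this report as follows. The initial state is drawn from $\rho$. A full block starting in $\sigma$ uses $Q[\sigma]$. The remainder uses the output distribution for a uniform input, so its likelihood ratio is at most $|\mX|^k$. Applying \eqref{eq:renyi} from the last block to the first, we see that the $\theta$-th moment of the total likelihood ratio is at most $2^{\theta(nR'+k\xi)}$.

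By \eqref{eq:merge}, the output of $V_n[\rho]$ is obtained from this report by a channel that does not depend on the input. Let $Q_n$ be the image of the reference distribution under that channel. Data processing for the convex function $t^{1+\theta}$ gives
\[
\sum_yV_n[\rho](y|x)^{1+\theta}Q_n(y)^{-\theta}\le2^{\theta(nR'+k\xi)}.
\]
Markov's inequality proves the claim for any $c<\theta(R-R')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mean} (the mean forces stability)]
Write $V_n=V_n[\rho]$. Since $\bfI(V_n)\le a_n$, the hypothesis gives $\bfI(V)=\oC$. Let $p_n$ be optimal for $V_n$, and put $Z_n=\bi(V_n,p_n,X,Y)/n-\oC$. Then $\bfE Z_n\to0$.

Fix $\gamma>0$, and take $Q_n$ from Proposition~\ref{p:tail} with $R=\oC+\gamma$. We have
\[
\bi(V_n,p_n,X,Y)=\log\frac{V_n(Y|X)}{Q_n(Y)}+\log\frac{Q_n(Y)}{[p_nV_n](Y)}.
\]
The last ratio has expectation at most one. Therefore
\[
\Pr[Z_n>2\gamma]\le2^{-cn}+2^{-\gamma n},
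\]
so $Z_n^+\to0$ in probability. The information density is at most $-\log p_n(X)$, which exceeds $n\xi+t$ with probability at most $2^{-t}$. Hence the variables $Z_n^+$ are uniformly integrable, and
\[
\bfE|Z_n|=2\,\bfE Z_n^+-\bfE Z_n\to0.
\]
This proves information stability, and so $\bfC(V)=\oC$.

For the strong converse, take any $R>\oC$ and a code with codewords $x_1,\dots,x_M$ and disjoint decision regions $\mathcal R_j$. Proposition~\ref{p:tail} gives
\[
V_n(\mathcal R_j|x_j)\le2^{-cn}+2^{nR}Q_n(\mathcal R_j).
\]
The average probability of correct decoding is thus at most $2^{-cn}+2^{nR}/M$. It tends to zero at every rate above $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:inv} (one measure for all lengths)]
Let $\mu_n$ be the measure on $\Omega$ under which $b=\rho$, the first $n$ symbols have an optimal distribution for $V_n[\rho]$, and the remaining symbols are fixed. Then $\bfI(V_n[\rho])\le J_n(\mu_n)$. Put
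\[
\bar\mu_n=\frac1n\sum_{t=0}^{n-1}T^t\mu_n.
\]

Fix $k$ and an offset $r\in\{0,\dots,k-1\}$. Cut the input at the positions congruent to $r$ modulo $k$. Each of the two incomplete blocks contributes at most $k\xi$, so \eqref{eq:sub} gives
\[
J_n(\mu_n)\le2k\xi+\sum_{\substack{0\le t<n\\ t\equiv r\ (\mathrm{mod}\ k)}}J_k(T^t\mu_n).
\]
Averaging over $r$ and using concavity, we obtain
\begin{equation}
\frac{\bfI(V_n[\rho])}n\le\frac{2k\xi}n+\frac{J_k(\bar\mu_n)}k.
\label{eq:avg}
\end{equation}

Choose a subsequence along which the left side tends to its upper limit and $\bar\mu_n$ converges weakly to some $\mu$. This choice does not involve $k$. The measure $\mu$ is invariant, because $T$ is continuous and $T\bar\mu_n$ is within total variation distance $1/n$ of $\bar\mu_n$. The required inequality follows from \eqref{eq:avg} and the continuity of $J_k$. Finally, the closed set on which $b$ lies in the closure of $\{\rho G_w\}$ has full measure under every $\bar\mu_n$, and hence under $\mu$.
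\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:trap} (an optimal trap)]
By \eqref{eq:final} and the finiteness of $\mS$, some state $\sigma^*$ has $\limsup\bfI(V_n[\sigma^*])/n=\oC$. Proposition~\ref{p:inv}, applied to $\rho=\sigma^*$, gives an invariant $\mu$ with $J_k(\mu)\ge k\oC$ for all $k$.

Choose $\mB\subseteq\mS$ and $c>0$ such that the set
\[
\mE=\{(b,x):\operatorname{supp}b=\mB,\ b_\sigma\ge c\text{ for all }\sigma\in\mB\}
\]
has positive measure. By the Poincar\'e recurrence theorem, some $(b,x)\in\mE$ returns to $\mE$ after $t\ge1$ steps. Then $b$ and $bG_{x_1\cdots x_t}$ both have support $\mB$, so $\mB$ is a trap.

Let $\nu$ be the distribution of the input given $\mE$, and fix $\sigma\in\mB$. Under $\mu$, the distribution of $(S_0,X_1^k)$ has $\sigma\otimes\nu$ as a component of weight $\lambda=c\mu(\mE)>0$. This weight does not depend on $k$. By \eqref{eq:mix},
\[
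k\oC\le J_k(\mu)\le\lambda\,\bfI(U_k[\sigma],\nu)+(1-\lambda)a_k+1.
\]
Since $a_k/k\to\oC$ and $\bfI(U_k[\sigma],\nu)\le a_k$, it follows that $\bfI(U_k[\sigma],\nu)/k\to\oC$. By \eqref{eq:final}, the same holds for $V_k[\sigma]$.
\end{proof}

\end{document}
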